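# A characterization of generally homogeneous proper scoring rules for minimum information copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density of a minimum information copula involves normalizing functions that are rarely available. Chen and Sei removed them with the two-point conditional Kullback–Leibler (CKL) score, and asked for the entire set of multi-point scores that are local, generally homogeneous and proper. We characterize this set for any number of points and in any dimension, for twice continuously differentiable scores and positive continuous densities. On each class of densities with bounded odds ratios, such a score is proper if and only if, after adding a multiple of order $1/n$ of the CKL score, its average over $n$ observations is an ordinary proper scoring rule for the matching of the observed coordinates, for all large $n$. The order $1/n$ is sharp. No finite test can replace the characterization, because propriety is undecidable for rational bivariate scores on arbitrarily many points. We also show that scores of Hyvärinen type are trivial. Finally, in any model with $k$ continuous statistics, a score on $k+5$ points attains the Cramér–Rao bound at every parameter value. Four points suffice at a prescribed value, and two in general do not. The design of these efficient scores uses the normalizing functions of the model.

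## 1 Introduction

A minimum information copula is the distribution of largest entropy among those with uniform marginals and prescribed expectations of some statistics $h=(h_1,\dots,h_k)$ [1]. Its density on $[0,1]^d$ has the form

$$c_\theta(z)=\exp\Big(\theta^\top h(z)+\sum_{t=1}^d a_{\theta,t}(z_t)\Big). \tag{1}$$

The normalizing functions $a_{\theta,t}$ solve a system of integral equations, which makes the likelihood hard to use.

When only a normalizing constant is unknown, one can use the Hyvärinen score [10], and Parry, Dawid and Lauritzen [14] developed a general theory of such scores. For (1), a score should be unchanged when the density is multiplied by functions of single coordinates. Chen and Sei [4] called this property general homogeneity. They obtained it by taking two observations, forgetting how their coordinates were matched, and applying the logarithmic score to the matching. Related pairwise likelihoods appear in [11, 13]. Sei and Yano [17] treat higher dimensions and the conditional likelihood of the whole matching. Losses that use several observations are studied in general in [3].

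These works provide particular scores. Chen and Sei asked what the entire set of multi-point local, generally homogeneous, proper scores is, whether it has a counterpart of Hyvärinen type, and whether it contains more accurate scores. We address the three questions for positive continuous densities.

Our main result, Theorem 1, shows that their device of forgetting the matching generates all twice continuously differentiable scores in this set. The device must be applied to a batch larger than the one the score reads. On a class with bounded odds ratios, the representation on a batch of size $n$ needs a correction of order $1/n$. It needs none if the divergence of the score dominates a positive multiple of the CKL divergence. In general the correction cannot be removed, and propriety cannot be decided by any algorithm.

The theorem resembles Pólya's theorem on positive forms [15]. Its main ingredient is a finite de Finetti theorem for weighted matchings. In contrast to the total variation bound for exchangeable sequences [5], the error is multiplicative and uniform, and each mixture component is a marginal rescaling of the given weights. Limit theorems for averages under such matchings, with $d=2$, are given in [8]. The undecidability proof is a reduction from a theorem of Hatami and Norine [9].

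Sections 2 and 3 fix the notation for copulas and scores. Section 4 proves the characterization, shows its sharpness, and treats scores of Hyvärinen type. Section 5 studies the accuracy of the estimators, and Section 6 lists remaining problems.

## 2 Minimum information copulas

### 2.1 The model

Let $d\ge2$. A function on $[0,1]^d$ is *additive* if it is a sum of functions of single coordinates. We assume that $h_1,\dots,h_k$ are continuous and linearly independent modulo additive functions.

For each $\theta\in\mathbb R^k$ there is a unique copula density (1) with bounded normalizing functions [2]. The marginal equations show that these functions are continuous. The map $\theta\mapsto c_\theta$ is smooth in the uniform norm by the implicit function theorem. Indeed, the linearized marginal equations have the form identity plus compact, and their kernel consists of the constants with sum zero.

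Write $\ell_\theta=\nabla_\theta\log c_\theta$, and let $I(\theta)=E_\theta[\ell_\theta\ell_\theta^\top]$ be the Fisher information. Then $\ell_\theta-h$ is additive, the one-dimensional marginals of $c_\theta\ell_\theta$ vanish, and $I(\theta)$ is positive definite.

### 2.2 Odds ratios

Let $\mathcal P$ be the set of positive continuous densities on $[0,1]^d$. For a pair $(z,z')$, let $(\tilde z,\tilde z')$ be the pair obtained by exchanging their $t$-th coordinates, and put

$$\Delta_tf(z,z')=f(z)+f(z')-f(\tilde z)-f(\tilde z').$$

Thus $\Delta_t\log p$ is a log odds ratio. For $L>0$, define

$$\mathcal P_L=\{p\in\mathcal P:\ |\Delta_t\log p|\le L\text{ for all }t\}.$$

The union of these classes is $\mathcal P$. Each is closed under multiplication by positive continuous functions of single coordinates, followed by normalization.

For a base point $o$, define

$$f^o(z)=f(z)-\sum_{t=1}^df(o_1,\dots,z_t,\dots,o_d)+(d-1)f(o)=\sum_{t=2}^d\Delta_tf\big((z_1,\dots,z_t,o_{t+1},\dots,o_d),o\big). \tag{2}$$

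The function $f-f^o$ is additive. Hence every $p\in\mathcal P_L$ has a marginal rescaling with values in $[1/K,K]$, where $K=e^{(d-1)L}$.

## 3 Scoring rules

### 3.1 Multi-point scores

**Definition 1 (Scores, following [4]).** An $m$-point score is a real function $S(z^1,\dots,z^m;q)$, defined for positive continuous $q$ and continuous in the observations. Its divergence is

$$D_S(p,q)=E_p[S(\cdot\,;q)-S(\cdot\,;p)],$$

where the observations are independent with density $p$. The score is *proper* on a class if $D_S\ge0$ on that class. When no class is named, we mean $\mathcal P$. The score is *generally homogeneous* if it is unchanged when $q$ is multiplied by positive continuous functions of single coordinates.

Symmetrization in the observations does not change $D_S$, so we identify a score with its symmetrization. For $n\ge m$, let $U_nS$ be the $n$-point score obtained by averaging $S$ over all $m$-subsets of the observations. It has the same divergence as $S$.

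An *$n$-grid* $\mathbf x=(x_t^i)$ consists of $d$ lists of $n$ numbers in $[0,1]$. It is *generic* if each list has distinct entries. The positions $(t,i)$ are called *vertices*. A *cell* consists of one vertex from each list, and determines a point of $[0,1]^d$. A *matching* is a set of $n$ disjoint cells. An unordered sample is therefore a grid together with one of its matchings.

**Definition 2 (Regularity).** A score is *local* if $S=s(z^1,\dots,z^m,F)$, where $F$ is the array of values of $\log q$ at the $m^d$ cells of the observed grid. It is *regular* if it is local and generally homogeneous, and $s$ and its first two derivatives in $F$ are jointly continuous.

For a regular score, $s$ is invariant under addition of additive arrays to $F$. This follows from general homogeneity on generic grids, and from continuity on the others.

### 3.2 Matching scores

For a matching $\sigma$, put $q^\sigma=\prod_{e\in\sigma}q(e)$. Given the grid of a sample from $q$, its matching has the distribution

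$$\pi_q(\sigma)=q^\sigma\Big/\sum_\tau q^\tau .$$

**Definition 3 (Matching scores).** An $n$-point score $T$ is a *matching score on $\mathcal P_L$* if, for each generic $n$-grid, there is a proper scoring rule $\Lambda(\sigma,\pi)$ on the finite set of its matchings such that

$$T(\sigma;q)=\Lambda(\sigma,\pi_q)\qquad\text{for all }q\in\mathcal P_L.$$

Proper scoring rules on a finite set are completely known [16, 6]. They are

$$\Lambda(\sigma,\pi)=G(\pi)+\langle G'(\pi),\delta_\sigma-\pi\rangle,$$

where $G$ is concave and $G'$ is a supergradient.

On a fixed $n$-grid, define the *conditional regret*

$$R_n(S)=\sum_\sigma\pi_p(\sigma)\{U_nS(\sigma;q)-U_nS(\sigma;p)\}.$$

Its expectation over the grid of a sample from $p$ is $D_S(p,q)$. If $U_nS$ is a matching score on $\mathcal P_L$, then $R_n(S)\ge0$ for $p,q\in\mathcal P_L$.

**Example 1 (The CKL score).** Put

$$W_t(z,z';q)=\frac1{1+\exp\{-\Delta_t\log q(z,z')\}},\qquad S_0=-\sum_{t=1}^d\log W_t .$$

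For $d=2$, this is twice the score of Chen and Sei. Each summand is the logarithmic score for a choice between two matchings, so $R_n(S_0)\ge0$.

If $D_{S_0}(p,q)=0$, then $\log(q/p)$ is additive by (2). When $p$ and $q$ are copulas, this gives $\int(q-p)\log(q/p)=0$, and hence $p=q$.

## 4 The set of proper scores

### 4.1 Localization

For $p,q$ and an $m$-grid $\mathbf x$, define

$$r(\mathbf x)=\sum_\sigma p^\sigma\{S(\sigma;q)-S(\sigma;p)\}.$$

This function is continuous, and symmetric within each of the $d$ lists.

**Lemma 1.** *Let $S$ be generally homogeneous and proper on $\mathcal P_L$. For $p,q\in\mathcal P_L$ and all finite nonnegative measures $\alpha_1,\dots,\alpha_d$ on $[0,1]$,*

$$\int r\;d\alpha_1^{\otimes m}\cdots d\alpha_d^{\otimes m}\ge0. \tag{3}$$

*If $S$ is regular, then on every $m$-grid and for every continuous $f$,*

$$\sum_\sigma p^\sigma\,\frac{d}{d\tau}S(\sigma;pe^{\tau f})\Big|_{\tau=0}=0. \tag{4}$$

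*Proof.* Suppose first that $\alpha_t$ has a positive continuous density $\lambda_t$, and let $p'\propto p\prod_t\lambda_t$. Then $p'\in\mathcal P_L$ and $S(\cdot\,;p')=S(\cdot\,;p)$. The integral in (3) is therefore a positive multiple of $D_S(p',q)$. Weak approximation gives (3) for general measures.

For (4), suppose first that $p\in\mathcal P_{L'}$ with $L'<L$. Then (3) applies to $q\propto pe^{\tau f}$ for small $\tau$ of both signs, with equality at $\tau=0$. So the left side of (4) has integral zero against all the product measures in (3).

Take $\alpha_t=\sum_ib_t^i\delta_{x_t^i}$. The integral is a polynomial in the $b_t^i$ that vanishes on the positive orthant. Its coefficient of $\prod_{t,i}b_t^i$ is $(m!)^d$ times the left side of (4), which is therefore zero. For general $p\in\mathcal P_L$, apply this to $p^{1-\eta}$ and let $\eta\downarrow0$. ∎

Inequality (3) does not force $r\ge0$, since a polynomial that is nonnegative on the positive orthant can have negative coefficients. To pass from (3) to the conditional regret, we show that a small part of a large random matching is close to a mixture of the product measures in (3).

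### 4.2 A mixture representation

Give the cells of an $n$-grid weights $p(e)\in[1/K,K]$. A *subgrid* $A$ consists of $m$ vertices from each list. Let $Z(A)$, $Z(A^c)$ and $Z$ be the total weights of the matchings of $A$, of its complement, and of the whole grid. Put

$$\omega(A)=\binom nm^{-1}\frac{Z(A^c)}Z .$$

Splitting a matching into $m$ selected cells and the rest gives

$$\sum_A\omega(A)Z(A)=1,\qquad R_n(S)=\sum_A\omega(A)\,r(A). \tag{5}$$

**Lemma 2.** *For all sufficiently large $n$, there are random variables $a_v\in[1/C,C]$, indexed by the vertices, such that for every subgrid $A$,*

$$\omega(A)=\{1+O(1/n)\}\,n^{-dm}\,E\prod_{v\in A}a_v .$$

*All constants, including the lower bound on $n$, depend only on $d,m,K$.*

*Proof.* We use a switching argument. Let $\mathcal M$ be the set of all collections of $n-m$ disjoint cells. Each $M\in\mathcal M$ has weight $w(M)=\prod_{e\in M}p(e)$, and leaves $m$ vertices of each list uncovered. We call these vertices its holes.

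For a cell $e$ and a vertex $v$, let $e^v$ be the cell obtained by substituting $v$ for the vertex of $e$ in the same list. Define

$$T_v(M)=\sum_{e\in M}\frac{p(e^v)}{p(e)} .$$

Each of the $n-m$ summands lies in $[K^{-2},K^2]$.

Fix $A$, and let $M$ have hole set $A$. Choose distinct cells $e_v\in M$ for $v\in A$, and replace each $e_v$ by $(e_v)^v$. The result $M'\in\mathcal M$ *separates* $A$, meaning that the $dm$ vertices of $A$ lie in $dm$ different cells of $M'$. Its weight is

$$w(M')=w(M)\prod_{v\in A}\frac{p((e_v)^v)}{p(e_v)}.$$

In the expansion of $\prod_{v\in A}T_v(M)$, the terms with a repeated cell carry a fraction $O(1/n)$ of the total. Also $T_v(M')=\{1+O(1/n)\}T_v(M)$, because only $dm$ cells have changed. Summing over the choices of the $e_v$, we obtain

$$\sum_{(e_v)}\frac{w(M')}{\prod_{v\in A}T_v(M')}=\{1+O(1/n)\}\,w(M).$$

Each $M'$ that separates $A$ arises from exactly $(m!)^d$ pairs $(M,(e_v))$. Indeed, to reverse the operation one chooses, in each list, a bijection between the vertices of $A$ and the holes of $M'$. Summing over $M$ therefore gives

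$$Z(A^c)=\{1+O(1/n)\}\,(m!)^d\sum_{M'\text{ separates }A}\frac{w(M')}{\prod_{v\in A}T_v(M')}. \tag{6}$$

Now draw $M'$ from all of $\mathcal M$ with probability proportional to $w$. Interchanging two vertices of one list changes the weight by a factor of at most $K^4$. Consequently a given vertex is a hole with probability at most $K^4m/n$, and two given vertices share a cell with probability at most $K^4/n$. So $M'$ separates $A$ with probability $1-O(1/n)$.

The denominators in (6) are all of order $n^{dm}$, so we may extend the sum to $\mathcal M$. Thus

$$\omega(A)=\{1+O(1/n)\}\,\kappa\,E\prod_{v\in A}\frac n{T_v(M')},$$

where $\kappa$ does not depend on $A$. There are $\binom nm^d$ subgrids, and $Z(A)$ is bounded above and below by positive constants. The first identity in (5) then shows that $\kappa$ is of order $n^{-dm}$. Take $a_v=(\kappa n^{dm})^{1/(dm)}\,n/T_v(M')$. ∎

### 4.3 The characterization

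We can now prove the main result. Part (a) requires neither locality nor differentiability.

**Theorem 1.** *Let $d,m\ge2$ and $L>0$, and let $S$ be a generally homogeneous $m$-point score.*

*(a) $S$ is proper on $\mathcal P_L$ if and only if, for each $p,q\in\mathcal P_L$, there is $C$ such that $R_n(S)\ge-C/n$ on every $n$-grid for all large $n$.*

*(b) Suppose that $S$ is regular. Then $S$ is proper on $\mathcal P_L$ if and only if there is $C\ge0$ such that*

$$U_nS+\frac Cn\,U_nS_0$$

*is a matching score on $\mathcal P_L$ for all large $n$.*

*(c) Suppose that $S$ is regular and that $D_S\ge\varepsilon D_{S_0}$ on $\mathcal P_L$ for some $\varepsilon>0$. Then $U_nS$ itself is a matching score on $\mathcal P_L$ for all large $n$.*

A score is proper on $\mathcal P$ exactly when it is proper on every $\mathcal P_L$. The theorem therefore also characterizes propriety on $\mathcal P$.

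*Proof.* For sufficiency in (a) and (b), take the expectation over the grid and let $n\to\infty$. For necessity, fix $p,q\in\mathcal P_L$ and an $n$-grid. By (2), we may rescale $p$ and $q$ to take values in $[1/K,K]$. This changes neither the scores nor $\pi_p$.

*Step 1: a general lower bound.* An *index array* $\mathbf i$ consists of $d$ ordered lists of $m$ indices from $\{1,\dots,n\}$. It determines an $m$-grid, and we write $r(\mathbf i)$ for the value of $r$ on that grid. Call $\mathbf i$ *repeating* if some list contains an index twice. Each subgrid corresponds to $(m!)^d$ nonrepeating arrays.

Apply (3) with $\alpha_t=\sum_ia_{(t,i)}\delta_{x_t^i}$, using the variables of Lemma 2. For every realization of these variables,

$$\sum_Ar(A)\prod_{v\in A}a_v\ge-C\sum_{\mathbf i\text{ repeating}}|r(\mathbf i)|.$$

Taking expectations and using (5) and Lemma 2, we get

$$R_n(S)\ge-\frac C{n^{dm}}\Big\{\frac1n\sum_{\mathbf i}|r(\mathbf i)|+\sum_{\mathbf i\text{ repeating}}|r(\mathbf i)|\Big\}. \tag{7}$$

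A fraction $O(1/n)$ of the arrays are repeating, and $r$ is bounded. This proves (a).

*Step 2: a quadratic bound.* Let $S$ be regular. On the $n$-grid, let $f$ be $\log(q/p)$ minus its least squares additive fit. Let $\|f\|^2$ be the average of $f^2$ over the $n^d$ cells.

Expand $r(\mathbf i)$ along the segment of arrays $\log p+\tau f$, $0\le\tau\le1$. The linear term vanishes by (4). Modulo additive arrays, the segment stays in a fixed compact set, on which the second derivatives of $s$ are bounded. Hence

$$|r(\mathbf i)|\le C\sum_{e\text{ a cell of }\mathbf i}f(e)^2,$$

where $C$ does not depend on $p$, $q$ or the grid.

If $\mathbf i$ is uniformly random, each of its $m^d$ cells is uniform on the $n$-grid. Given that cell, $\mathbf i$ is repeating with probability $O(1/n)$. Thus (7) gives

$$R_n(S)\ge-\frac Cn\|f\|^2. \tag{8}$$

*Step 3: comparison with the CKL score.* The Kullback–Leibler divergence between two binary distributions with log odds in $[-L,L]$ is at least a constant times the squared difference of the log odds. By (5) and Lemma 2 with $m=2$,

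$$R_n(S_0)\ge c\sum_tE\{\Delta_tf(e,e')^2\},$$

where $(e,e')$ is a uniformly random pair of disjoint cells, and $c>0$ depends only on $d$ and $L$.

Write $f=\sum_Bf_B$ for the analysis of variance decomposition on the grid. Only sets $B\subset\{1,\dots,d\}$ with $|B|\ge2$ occur. The lists are sampled independently. Within one list, a centered function evaluated at two distinct random vertices has correlation $\rho=-1/(n-1)$. It follows that the $\Delta_tf_B$ are orthogonal, that $\Delta_tf_B=0$ for $t\notin B$, and that

$$E(\Delta_tf_B)^2=4(1-\rho)(1-\rho^{|B|-1})\|f_B\|^2\qquad(t\in B).$$

For $n\ge3$ the coefficient is at least $2$. Therefore

$$\sum_tE(\Delta_tf)^2\ge2\|f\|^2. \tag{9}$$

Together with (8), this yields a constant $C$, independent of $p$, $q$ and the grid, such that for all large $n$,

$$R_n(S)+\frac CnR_n(S_0)\ge0. \tag{10}$$

*Step 4: the scoring rule.* Put $T=U_nS+(C/n)U_nS_0$, and fix a generic grid. Let $\mathcal V$ be the closure of the set of vectors $(T(\sigma;q))_\sigma$ with $q\in\mathcal P_L$. It is compact by regularity.

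If $\pi_p=\pi_q$, then $\Delta_t\log(q/p)$ vanishes on all pairs of disjoint cells. By (9), $\log(q/p)$ is additive on the grid, so $T(\cdot\,;p)=T(\cdot\,;q)$. We may therefore define $\Lambda(\cdot,\pi_p)=T(\cdot\,;p)$. By (10), this vector minimizes $\langle\pi_p,\cdot\rangle$ over $\mathcal V$.

For every other distribution $\pi$ on the matchings, let $\Lambda(\cdot,\pi)$ be any minimizer of $\langle\pi,\cdot\rangle$ over $\mathcal V$. Then $\Lambda$ is a proper scoring rule, which proves (b).

For (c), apply (10) to the proper score $S-\varepsilon U_mS_0$. This gives $R_n(S)\ge(\varepsilon-C/n)R_n(S_0)\ge0$ for large $n$. Step 4 then applies to $T=U_nS$. ∎

### 4.4 Sharpness

The correction in Theorem 1(b) cannot be omitted or reduced in order.

**Example 2.** Let $\gamma(z)=2z_1-1$, and define

$$S=\gamma(z^3)\gamma(z^4)\,S_0(z^1,z^2;q).$$

This score is regular. It is proper because $D_S=(E_p\gamma)^2D_{S_0}$.

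Take a generic grid whose first list is equally spaced from $0$ to $1$. Index the cells $e_i$ of a matching by that list, and put $\gamma_i=\gamma(e_i)$. Then $\sum_i\gamma_i=0$ and $\sum_i\gamma_i^2\ge n/3$. The score $U_nS$ is the average over $i\ne j$ of $\kappa_{ij}S_0(e_i,e_j;q)$, where

$$\kappa_{ij}=\frac{(\gamma_i+\gamma_j)^2-\sum_{l\ne i,j}\gamma_l^2}{(n-2)(n-3)}\le\frac{6-n/3}{(n-2)(n-3)}.$$

These coefficients do not depend on the matching, and each $S_0(e_i,e_j;\cdot)$ has nonnegative conditional regret. Hence, for large $n$,

$$R_n(S)\le-\frac1{4n}R_n(S_0).$$

A correction with coefficient smaller than $1/(4n)$ is thus insufficient. Nonnegativity of the conditional regret is preserved by averaging over a larger batch, so $U_nS$ is not a matching score for any $n$.

One might still hope for a different description that can be checked in finitely many steps. The next theorem rules this out. Call a bivariate score *rational* if it is a ratio of integer polynomials in the values $q(x^i,y^j)$, with a denominator that has positive coefficients.

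**Theorem 2.** *No algorithm decides, given $m$ and a generally homogeneous rational $m$-point score, whether the score is proper. Moreover, no algorithm lists exactly the proper ones.*

*Proof.* Let $t(H,G)$ be the probability that a uniformly random map from the vertices of a graph $H$ to those of a graph $G$ preserves edges. Hatami and Norine [9] proved that it is undecidable, given graphs $H_i$ and integers $b_i$, whether

$$\sum_ib_i\,t(H_i,G)\ge0\quad\text{for every finite graph }G. \tag{11}$$

By adding isolated vertices, assume that all $H_i$ have vertex set $\{1,\dots,v\}$. For $d=2$ we have $W_1=W_2=:W$. Put $V=(2W-1)^2$ and $\varphi=(1-W)(2W-1)$, and define

$$S=\varphi(z^1,z^2)\,\varphi(z^3,z^4)\sum_ib_i\prod_{\{j,l\}\in E(H_i)}V(z^{4+j},z^{4+l}).$$

This score is rational and generally homogeneous. Its expectation is

$$E_pS(\cdot\,;q)=(E_p\varphi)^2\sum_ib_i\,t(H_i,V),$$

where $t(H,V)$ is the expectation of the edge product under independent draws from $p$.

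When $q=p$, the function $p(z)p(z')(1-W)$ is invariant under the exchange of a coordinate, while $2W-1$ changes sign. Thus $E_p\varphi=0$ and $E_pS(\cdot\,;p)=0$.

Suppose that (11) holds. The kernel $V$ is symmetric with values in $[0,1]$, so its densities $t(H,V)$ are limits of those of the random graphs sampled from it [12]. Hence $E_pS(\cdot\,;q)\ge0$, and $S$ is proper.

Suppose that (11) fails for a graph $G$ with $N$ vertices. Duplicating every vertex if necessary, assume $N\ge2$. Choose distinct $x_1,\dots,x_N$ and a positive continuous $q$ with $q(x_j,x_j)=1$. For $j\ne l$, let $q(x_j,x_l)=\eta$ if $j$ and $l$ are adjacent, and $q(x_j,x_l)=1-\eta$ otherwise.

On the points $(x_j,x_j)$, the kernel $V$ tends to the adjacency matrix of $G$ as $\eta\downarrow0$. The function $\varphi$ is positive for two distinct such points and zero for equal ones. So, for small $\eta$, the expected score under the uniform distribution on these points is negative. It remains negative for some $p\in\mathcal P$ by weak approximation. Hence $S$ is not proper.

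This proves the first assertion. A failure of (11) can always be found by searching through the graphs. A listing of the proper scores would therefore decide (11), which proves the second assertion. ∎

### 4.5 Scores of Hyvärinen type

The Hyvärinen score reads only derivatives of $\log q$. No generally homogeneous proper score can work in this way, however many points it uses. In this subsection, densities and marginal factors are smooth and positive.

**Theorem 3.** *Let $m\ge1$, and let $S$ be a generally homogeneous $m$-point score that is proper on the smooth positive densities. Suppose that $S$ is a continuously differentiable function of the observations and of either*

*(i) finitely many derivatives of $\log q$, of order at least one, at the cells of the observed grid; or*

*(ii) the value and finitely many derivatives of $\log q$ at the $m$ observed points.*

*Then the symmetrization of $S$ does not depend on $q$.*

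*Proof.* The proof of (4) applies unchanged with smooth $p$, $f$ and $\lambda_t$. Fix a generic grid.

In case (i), vary the values of $p$ at the cells freely while keeping the derivatives of $\log p$ there fixed. The derivatives in (4) do not change. The $p^\sigma$ are distinct monomials in these values, so every derivative in (4) is zero. This holds for all $p$ and $f$. Integrating along a segment between two log densities shows that the score does not depend on $q$.

In case (ii), multiply $q$ by a function of the first coordinate that is constant near each entry of the first list. This changes the $m$ observed values of $q$ arbitrarily and preserves the derivatives of $\log q$ at those points. By general homogeneity, $S$ does not depend on those values, and the preceding argument applies.

Continuity extends the conclusion to all grids. ∎

The case $m=1$ confirms the suspicion in [4, Section 4.1] that no nontrivial one-point score of finite order is both generally homogeneous and proper.

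## 5 Properties of the estimators

### 5.1 Setting

Let $\Theta$ be compact, with the true value $\theta$ in its interior. For a regular proper score $S$, let $\hat\theta_n$ minimize $\vartheta\mapsto U_nS(z^1,\dots,z^n;c_\vartheta)$ over $\Theta$. Define

$$J_S=E_\theta\nabla^2S,\qquad G_S(z)=\sum_{j=1}^mE_\theta[\nabla S\mid z^j=z],$$

where the derivatives are taken in $\vartheta$ at $\theta$.

Call $S$ *identifying* if $\theta$ is the unique minimizer of the expected score and $J_S$ is positive definite. The kernel and its first two derivatives are continuous on a compact set. So, for an identifying score, the uniform law of large numbers and the projection theorem for U-statistics [18, Chapters 5 and 12] give

$$\sqrt n(\hat\theta_n-\theta)=-J_S^{-1}\frac1{\sqrt n}\sum_{i=1}^nG_S(z^i)+o_p(1). \tag{12}$$

We call $S$ *efficient at $\theta$* if it is identifying and the asymptotic covariance in (12) is $I(\theta)^{-1}$, as for the maximum likelihood estimator.

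### 5.2 Efficient scores

We add a squared moment condition to the CKL score, as in the generalized method of moments [7]. The point is that an explicit moment of pairs compensates exactly for the loss of accuracy.

**Theorem 4.** *Consider the model (1) under the assumptions of Section 2.1.*

*(a) For each $\theta$, there is a regular four-point score that is efficient at $\theta$.*

*(b) There is a regular $(k+5)$-point score that is efficient at every $\theta$.*

*Both scores satisfy $D_S\ge D_{S_0}$ on $\mathcal P$. Hence they are proper, they are strictly proper among copulas, and Theorem 1(c) applies to them.*

*Proof.* Let $g_1,\dots,g_d$ be continuous symmetric $\mathbb R^k$-valued functions of a pair $(z,z')$, such that $g_t$ changes sign under the exchange of the $t$-th coordinates. Put

$$\psi_g(z,z';q)=\sum_t\{1-W_t(z,z';q)\}\,g_t(z,z').$$

Since $p(z)p(z')\{1-W_t(z,z';p)\}$ is invariant under that exchange,

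$$E_p\psi_g(\cdot\,;p)=0\qquad\text{for all }p\in\mathcal P. \tag{13}$$

(a) Fix $\theta$, and abbreviate $c=c_\theta$, $\ell=\ell_\theta$ and $I=I(\theta)$. Decompose $u=c\ell$ as $\sum_tu_t$, where

$$u_t=\int u\,dz_{t+1}\cdots dz_d-\int u\,dz_t\cdots dz_d.$$

The integral of $u_t$ over $z_t$ is zero. Its integral over all the other coordinates is also zero, because $u$ has zero marginals. Hence $\int\Delta_tu_t(z,z')\,dz'=u_t(z)$. Define

$$g_t^*(z,z')=\frac{\Delta_tu_t(z,z')}{c(z)c(z')\{1-W_t(z,z';c)\}}.$$

These functions have the required symmetries, and

$$E_\theta[\psi_{g^*}(z,z';c)\mid z]=\frac{u(z)}{c(z)}=\ell(z).$$

Along the model, $\nabla W_t=W_t(1-W_t)\Delta_th$. The exchange of the $t$-th coordinates turns $W_t$ into $1-W_t$. Therefore the expected Jacobian of $\psi_{g^*}$ is

$$-\sum_t\iint W_t\,\Delta_tu_t\,\Delta_th^\top=-\frac12\sum_t\iint\Delta_tu_t\,\Delta_th^\top=-2\int uh^\top=-2I.$$

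For $g_t^0=\Delta_th$, we have $\psi_{g^0}=-\nabla S_0$. Its expected Jacobian is $-J_{S_0}$, where

$$J_{S_0}=\sum_tE_\theta[W_t(1-W_t)\Delta_th\,\Delta_th^\top].$$

Each summand is an expected conditional covariance of $\ell(z)+\ell(z')$. Thus $J_{S_0}\le2dI$.

Put $g=(d+1)g^*-g^0$ and $B=2(d+1)I-J_{S_0}$. Then $B$ is positive definite, and $\psi_g$ has expected Jacobian $-B$. Define

$$S=S_0(z^1,z^2;q)+\frac12\psi_g(z^1,z^2;q)^\top B^{-1}\psi_g(z^3,z^4;q). \tag{14}$$

By (13),

$$D_S=D_{S_0}+\frac12(E_p\psi_g)^\top B^{-1}(E_p\psi_g)\ge D_{S_0}.$$

Differentiating (14) and using (13) again, we obtain

$$J_S=J_{S_0}+B=2(d+1)I,\qquad G_S(z)=-2E_\theta[\psi_{g^0}+\psi_g\mid z]=-2(d+1)\ell(z).$$

The influence function in (12) is therefore $I^{-1}\ell$, which proves (a).

(b) Write $g_\theta$ and $B_\theta$ for the objects just constructed. They are smooth in $\theta\in\mathbb R^k$.

By linear independence, there are points $o,w^1,\dots,w^k$ such that $h^o(w^1),\dots,h^o(w^k)$ form a basis of $\mathbb R^k$. Let $\chi\ge0$ be a nonzero continuous function of $k+1$ points whose support lies in the open set where this holds. Put $\kappa(\theta)=E_\theta\chi>0$.

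Use $k+1$ further observations as $o,w^1,\dots,w^k$. On the support of $\chi$, define $\tilde\theta$ by

$$\tilde\theta^\top h^o(w^j)=(\log q)^o(w^j),\qquad j=1,\dots,k.$$

By (2), $\tilde\theta$ is local and generally homogeneous. It equals $\vartheta$ when $q=c_\vartheta$.

In the second term of (14), use $g_{\tilde\theta}$ and $B_{\tilde\theta}$, and multiply the term by $\chi/\kappa(\tilde\theta)$. The resulting score is regular. Conditioning on the further observations shows that $D_S\ge D_{S_0}$.

It remains to check that $J_S$ and $G_S$ are unchanged. A derivative of $g_\vartheta$ has the same symmetries as $g_\vartheta$, so by (13) it contributes nothing to the expected Jacobian of $\psi_g$. A term containing an undifferentiated factor $\psi_g$ has mean zero. A term containing two such factors has zero conditional mean given any single observation. Finally, $E_\theta[\chi/\kappa(\theta)]=1$. The computation in (a) thus holds at every $\theta$. ∎

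The design of these scores uses the normalizing functions, at one parameter value in (a) and along the model in (b). An approximate design does not affect propriety, since (14) is proper for every $g$ with the stated symmetries and every positive definite $B$.

### 5.3 Two points are not enough

**Theorem 5.** *There are a bivariate model with $h(x,y)=u(x)u(y)$, where $u$ is continuous and nondecreasing, a value $\theta$, and $\eta>0$ with the following property. Every regular, proper, identifying two-point score has asymptotic variance at least $I(\theta)^{-1}+\eta$ at $\theta$.*

*Proof.* Write $\Delta=\Delta_1=\Delta_2$. A regular two-point score has the form $s(z,z',\Delta\log q)$. Primes on $s$ denote derivatives in the last argument.

On a nongeneric $2$-grid the log odds ratio is zero, so $r=0$. Applying (3) to measures with two atoms each therefore gives $r\ge0$ on every grid. In particular, the conditional mean of $s''$ given the grid is nonnegative.

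For a continuous $f$, let $p_\tau\propto c_\theta e^{\tau f}$. By (4),

$$E_{p_\tau}[s'(z,z',\Delta\log p_\tau)\,\Delta h]=0.$$

Differentiation at $\tau=0$ gives $-E_\theta[G_Sf]=E_\theta[s''\Delta h\,\Delta f]$. Hence the influence function $\phi=-G_S/J_S$ satisfies

$$E_\theta[\phi\ell_\theta]=1,\qquad E_\theta[\phi f]\ge0\quad\text{whenever }\Delta h\,\Delta f\ge0\text{ everywhere}.$$

If such an $f$ has $E_\theta[\ell_\theta f]<0$, the Cauchy–Schwarz inequality gives

$$E_\theta\phi^2=\frac1{I(\theta)}+E_\theta\Big(\phi-\frac{\ell_\theta}{I(\theta)}\Big)^2\ge\frac1{I(\theta)}+\frac{(E_\theta[\ell_\theta f])^2}{I(\theta)^2E_\theta f^2}.$$

The condition $\Delta h\,\Delta f\ge0$ holds for $f(x,y)=v(x)v(y)$ with $v$ continuous and nonincreasing. By approximating an indicator, it suffices to find $u$, $\theta$ and $b$ for which the mass of $[0,b]^2$ has negative derivative in $\theta$.

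We first use a step function. Let $(u_1,u_2,u_3)=(0,1,3)$, and consider the probability table $p_{ij}\propto\exp(Ml_{ij})$ with

$$(l_{ij})=\begin{pmatrix}-3&-2&-3\\-2&0&1\\-3&1&6\end{pmatrix}.$$

Here $l_{ij}=u_iu_j+a_i+a_j$ with $a=(-\tfrac32,-\tfrac12,-\tfrac32)$. Divide $[0,1]$ into three consecutive intervals whose lengths are the row sums of the table, and let $u=u_i$ on the $i$-th interval. The table then gives the block masses of the copula at $\theta=M$.

The function $\ell_M$ is the residual of the additive least squares fit to $(u_iu_j)$ with weights $p_{ij}$. Regard the cells as the edges of the complete bipartite graph on rows and columns. By Cramer's rule and the Cauchy–Binet formula, this fit is an average of the exact fits on the spanning trees, with weights proportional to $\prod p_{ij}$ over the tree.

The unique heaviest tree is $\{33,23,32,12,21\}$, and its weight in the average tends to one as $M\to\infty$. Its fitted value at the cell $11$ is

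$$h_{12}-h_{32}+h_{33}-h_{23}+h_{21}=3,$$

whereas $h_{11}=0$. So the residual at that cell tends to $-3$. For a fixed large $M$, the mass of the first block is therefore strictly smaller at some $M'>M$ than at $M$.

Now approximate $u$ in $L^1$ by uniformly bounded, continuous, nondecreasing functions. At a fixed $\theta$, the copulas $c$ and $\bar c$ for two statistics $h$ and $\bar h$ satisfy

$$\int(c-\bar c)\log(c/\bar c)=\theta\int(c-\bar c)(h-\bar h).$$

The densities are uniformly bounded, since integrating $c(x,y)c(x',y')\le e^Lc(x,y')c(x',y)$ over $(x',y')$ gives $c\le e^L$. By Pinsker's inequality they converge in $L^1$. The strict inequality between the masses at $M$ and $M'$ thus persists for some continuous $u$. The mean value theorem gives the required $\theta$. ∎

## 6 Conclusions

On each class with bounded odds ratios, the regular proper scores are exactly those that become matching scores on large batches after a correction of order $1/n$. Going beyond pairs has two effects. Propriety becomes undecidable, and the Cramér–Rao bound becomes attainable in every model of Section 2.1.

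Several problems remain. Our arguments use positivity of the densities and do not cover models with structural zeros. Theorem 2 lets the number of points grow, and we do not know whether propriety is undecidable for a fixed number. We have also not determined whether three points always suffice in Theorem 4(a).
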